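# Replication and the golden ratio in optimal designs for the Bradley–Terry model

Claude

*Autonomous unpublished manuscript*

**Abstract.** A saturated, locally $D$-optimal design for the Bradley–Terry model with $m$ alternatives is a path, so no alternative enters more than a fraction $2/(m-1)$ of the comparisons. We ask how large this fraction can be in an arbitrary locally $D$-optimal design. It is always less than $(1+\sqrt5)/(m-1)$, and the constant is best possible. It comes from a plane cubic that describes how often an alternative can meet weaker and stronger opponents. The same constant governs exact designs of every size. For parameters in a bounded range, optimal designs are asymptotically equireplicate, and we find the worst-case rate. Bayesian $D$-optimal designs obey no such bound, but the saturated ones have maximum degree at most three.

*Key words and phrases:* paired comparisons, optimal design, replication, effective resistance, polynomial inequalities

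## 1. Introduction

Suppose that $m$ players or products are to be ranked from comparisons of two at a time, each with a binary outcome. The standard model for such data is due to Zermelo [Zer29] and to Bradley and Terry [BT52]. A design prescribes how often each pair meets. It thereby also fixes the *replication* of each alternative, that is, how many games a player has to play or how many samples of a product are needed. The $D$-criterion places no explicit constraint on this workload.

Locally $D$-optimal designs for three alternatives were found by Graßhoff and Schwabe [GS08]. Kahle, Röttger and Schwabe [KRS21] treated four alternatives and proved, for all $m$, that a saturated optimal design is a path. Their proof reduces to a computer calculation which excludes a vertex of degree three. In [RKS22] the same authors rewrote the problem in terms of graph Laplacians and obtained rational weights whenever the support is decomposable. If all alternatives are equally strong, the problem becomes that of block designs with blocks of size two. There, optimal replications differ by at most one once the number of blocks is large [BC11, Theorem 4]; see also [Pre26] for simple graphs.

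We read the path theorem as a statement about workload: in a saturated optimal design, each alternative has a share of at most $2/(m-1)$ of the comparisons. This bound fails already for the four-point designs in [KRS21, Section 5.2.3]. *How heavily can an optimal design rely on one alternative?* To our knowledge this has not been asked for unequal strengths. The general bound $1/(m-1)$ on a single weight would allow one alternative to appear in every comparison.

Section 2 fixes the notation. Our main result is that the share of every alternative is less than $(1+\sqrt5)/(m-1)$, which is the golden ratio times the bound for a path (Theorem 5). The proof in Section 3 needs no information about the support, and it contains a computer-free proof of the path theorem. In Section 4 we show that the constant is sharp, and so is the cubic inequality behind it (Theorem 10). Section 5 determines the worst-case order of the total deviation from equal replication. Section 6 treats exact and Bayesian designs, and Section 7 discusses consequences and open questions.

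## 2. General Setup

Let $m\ge2$. Alternative $i\in[m]$ has a preference value $\pi_i=e^{\beta_i}$ and wins against $j$ with probability $\pi_i/(\pi_i+\pi_j)$. Except in Section 6.2, we label the alternatives so that $\beta_1\le\dots\le\beta_m$, breaking ties arbitrarily. The *intensity* $\lambda_{ij}=\pi_i\pi_j/(\pi_i+\pi_j)^2$ of a pair satisfies
$$
\lambda_{ij}^{-1}=2+2\cosh(\beta_i-\beta_j)=4\cosh^2\frac{\beta_i-\beta_j}{2}.
$$
A *design* $\xi$ assigns weights $w_{ij}\ge 0$ with sum one to the unordered pairs. The pairs of positive weight are the edges of its *graph*, and $\xi$ is *saturated* if there are $m-1$ of them. We work with the scaled weights $x_{ij}=(m-1)w_{ij}$ and put
$$
c_{ij}=x_{ij}\lambda_{ij},\qquad L=\sum_{i<j}c_{ij}(e_i-e_j)(e_i-e_j)^T\in\mathbb R^{m\times m}.
$$
The information matrix $M(\xi,\beta)$ arises from $L/(m-1)$ by deleting the last row and column. A design is *locally $D$-optimal* if it maximizes $\log\det M(\xi,\beta)$. There is exactly one such design for each $\beta$, because $\log\det$ is strictly concave and $M(\xi,\beta)$ determines $\xi$.

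**Definition 1.** The *replication* of an alternative $v$ is $r_v=r_v^-+r_v^+$, where
$$
r_v^-=\sum_{j<v}x_{vj},\qquad r_v^+=\sum_{j>v}x_{vj}.
$$

Thus $v$ enters a fraction $r_v/(m-1)$ of the comparisons, and $\sum_v r_v=2m-2$.

We regard a design with connected graph as an electrical network with conductances $c_{ij}$. Its effective resistances are $R_{ij}=(e_i-e_j)^TL^+(e_i-e_j)$, where $L^+$ is the Moore–Penrose inverse. The equivalence theorem [Sil80] then takes the following form, as in [RKS22, Corollary 12].

**Theorem 2** (Kiefer–Wolfowitz). *A design is locally $D$-optimal if and only if its graph is connected and $\lambda_{ij}R_{ij}\le1$ for all $i\neq j$. In this case equality holds on all edges.*

We need three standard facts about connected networks [LP16]. Fix a vertex $v$ and let
$$
G_{uj}=(e_u-e_v)^TL^+(e_j-e_v)=\tfrac12(R_{vu}+R_{vj}-R_{uj}).
$$
This is the potential at $j$ when $v$ is grounded and a unit current enters at $u\ne v$. The maximum principle and conservation of current give
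$$
G_{uj}\ge0,\qquad \sum_{j\ne v}c_{vj}G_{uj}=1. \tag{2.1}
$$
Foster's identity is
$$
\sum_{i<j}c_{ij}R_{ij}=\operatorname{tr}(LL^+)=m-1, \tag{2.2}
$$
and the Cauchy–Schwarz inequality yields
$$
(z_i-z_j)^2\le R_{ij}\,z^TLz\qquad\text{for all } z\in\mathbb R^m. \tag{2.3}
$$

When $v$ is fixed, we describe the other alternatives by
$$
t_j=\tanh\frac{\beta_j-\beta_v}{2}=\frac{\pi_j-\pi_v}{\pi_j+\pi_v}\in(-1,1).
$$
In these coordinates
$$
\lambda_{vj}=\frac{1-t_j^2}{4},\qquad \lambda_{uj}=\frac{(1-t_u^2)(1-t_j^2)}{4(1-t_ut_j)^2}. \tag{2.4}
$$
It follows that
$$
\lambda_{vj}\left(\lambda_{vu}^{-1}+\lambda_{vj}^{-1}-\lambda_{uj}^{-1}\right)=\psi(t_u,t_j), \tag{2.5}
$$
where
$$
\psi(s,t)=\frac{1-(s-t)^2-s^2t^2}{1-s^2}=1+t^2+\frac{2t(s-t)}{1-s^2}. \tag{2.6}
$$

## 3. Replication in optimal designs

The first lemma extracts from Theorem 2 a system of inequalities that involves only the weights at one vertex.

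**Lemma 3.** *Let $J$ be a set of neighbors of $v$ in the graph of a locally $D$-optimal design, and let $u\in J$. Then*
$$
\sum_{j\in J}x_{vj}\,\psi(t_u,t_j)<2 .
$$

*Proof.* Let $j\in J\setminus\{u\}$. By Theorem 2 we have $R_{vu}=\lambda_{vu}^{-1}$, $R_{vj}=\lambda_{vj}^{-1}$ and $R_{uj}\le\lambda_{uj}^{-1}$. Hence $2\lambda_{vj}G_{uj}\ge\psi(t_u,t_j)$ by (2.5). For $j=u$ this inequality is strict, since $2\lambda_{vu}G_{uu}=2>1+t_u^2$. Now multiply by $x_{vj}$, sum over $J$ and use (2.1). ∎

We analyze this system separately, since it appears again for exact designs.

**Lemma 4.** *Let $I=I^-\sqcup I^+$ be a finite nonempty set. For $j\in I$ let $a_j>0$ and $t_j\in(-1,1)$, with $t_j\le0$ on $I^-$ and $t_j\ge0$ on $I^+$. Assume that*
$$
\sum_{j\in J}a_j\psi(t_u,t_j)<2\qquad\text{whenever } u\in J\subseteq I. \tag{3.1}
$$
*Put $p=\sum_{I^-}a_j$, $q=\sum_{I^+}a_j$, $r=p+q$ and $\mu=\sum_I a_jt_j^2$. Then*

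*(a) $p<2$ and $q<2$;*

*(b) if $p,q\ge1$, then $pq(4-p-q)\ge2$;*

*(c) $r<1+\sqrt5$;*

*(d) $r\le2+2\mu$.*

*Proof.* If $I^+$ is nonempty, take $J=I^+$ and choose $u\in J$ with $t_u$ maximal. Then $\psi(t_u,t_j)\ge1+t_j^2$ on $J$ by (2.6). The set $I^-$ is treated symmetrically. Therefore
$$
\sum_{j\in I^-}a_j(1+t_j^2)<2,\qquad \sum_{j\in I^+}a_j(1+t_j^2)<2. \tag{3.2}
$$
This proves (a) and shows that $r+\mu<4$.

Next take $J=I$ and multiply (3.1) by $1-t_u^2$. With $\sigma=\sum_Ia_jt_j$, the result is that the polynomial
$$
Q(s)=(r-2-\mu)+2\sigma s-(r-2+\mu)s^2
$$
is negative at $t_u$ for every $u\in I$.

Suppose that $r\ge3$. Then $p,q>1$ by (a). From $\mu<4-r$ we obtain
$$
r-2-\mu>2(r-3)\ge0,\qquad 0<r-2+\mu<2 .
$$
Thus $Q$ is concave and $Q(0)>0$. Its roots $-s_-<0<s_+$ satisfy
$$
s_-s_+=\frac{r-2-\mu}{r-2+\mu}>r-3 .
$$
No $t_j$ lies between the roots, so (3.2) gives $p(1+s_-^2)<2$ and $q(1+s_+^2)<2$. Consequently
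$$
pq(r-3)^2<(ps_-^2)(qs_+^2)<(2-p)(2-q)=pq-2(r-2).
$$
Since $1-(r-3)^2=(r-2)(4-r)$, division by $r-2$ leaves
$$
pq(4-r)>2. \tag{3.3}
$$
If instead $p,q\ge1$ and $r<3$, then $pq\ge r-1$, and
$$
pq(4-r)\ge(r-1)(4-r)=2+(r-2)(3-r)\ge2 .
$$
This proves (b).

For (c) we may assume that $r\ge3$. As $pq\le r^2/4$, inequality (3.3) implies
$$
0>r^3-4r^2+8=(r-2)(r^2-2r-4),
$$
and so $r<1+\sqrt5$.

Finally, expanding $\sum_ua_uQ(t_u)<0$ and dropping the term $2\sigma^2$ gives
$$
(r-2)(r-\mu)<\mu(r+\mu).
$$
If $r-2>2\mu$, then $3\mu<r$ because $r<4$. It would follow that $(r-2)(r-\mu)\ge2\mu(r-\mu)\ge\mu(r+\mu)$, a contradiction. This proves (d). ∎

**Theorem 5.** *For every $m$ and every $\beta$, each alternative $v$ in the locally $D$-optimal design satisfies*
$$
1\le r_v<1+\sqrt5 .
$$
*Moreover, $r_v^-<2$ and $r_v^+<2$. If both are at least one, then*
$$
r_v^-\,r_v^+\,(4-r_v^--r_v^+)\ge2 .
$$

*Proof.* By Lemma 3, we can apply Lemma 4 with $a_j=x_{vj}$, where $I^-$ and $I^+$ consist of the neighbors $j<v$ and $j>v$, respectively. This gives everything except the lower bound. For that, (2.3) with $z=e_v$ shows $R_{vj}\ge1/L_{vv}$. By Theorem 2, $r_v=\sum_jc_{vj}R_{vj}\ge1$. ∎

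The path theorem [KRS21, Theorem 9] is the case of integer replications.

**Corollary 6.** *The graph of a saturated, locally $D$-optimal design is the path $(1,2),(2,3),\dots,(m-1,m)$.*

*Proof.* The graph is a tree, so $R_{ij}=1/c_{ij}$ on its edges, and there $x_{ij}=1$ by Theorem 2. Since $r_v^\pm<2$, each vertex has at most one smaller and one larger neighbor. The stated path is the only connected graph with this property. ∎

**Remark 7.** The bounds $r_v^\pm<2$ are a fractional version of the familiar exchange argument that limits the degrees of a Euclidean minimum spanning tree. They need only that the left side of (2.5) is at least one when $j$ lies between $v$ and $u$. Hence $r_v<4$ and Corollary 6 hold whenever the intensity is a positive, nonincreasing function of $|\beta_i-\beta_j|$. The logistic link is what produces the cubic.

## 4. The region of attainable replications

To show that Theorem 5 is sharp we construct optimal designs for parameters with many ties. Their supports are chains of cliques, as long as the weights within the classes are positive, so the rational weights below are an instance of [RKS22, Theorem 13]. We verify optimality directly.

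Partition $[m]$ into classes $B_1,\dots,B_K$ of sizes $n_1,\dots,n_K$. Let $\beta$ be constant on each class and increase by $\delta_k>0$ from $B_k$ to $B_{k+1}$. Write $\chi(\delta)=\cosh\delta-1$ and $\gamma_k=\chi(\delta_k)$, and put
$$
C_k=\frac{1}{2\left(\gamma_k+1/n_k+1/n_{k+1}\right)}\quad(1\le k<K),\qquad C_0=C_K=0 .
$$

**Lemma 8.** *Assume that*

*(i) $C_{k-1}+C_k\le n_k/2$ whenever $n_k\ge2$;*

*(ii) $\chi(\delta_{k-1}+\delta_k)\ge\gamma_{k-1}+\gamma_k+2/n_k$ for $1<k<K$.*

*Then the locally $D$-optimal design has the conductances*
$$
c_{ij}=\frac{1}{2n_k}-\frac{C_{k-1}+C_k}{n_k^2}\quad(i,j\in B_k),\qquad c_{ij}=\frac{C_k}{n_kn_{k+1}}\quad(i\in B_k,\ j\in B_{k+1}),
$$
*and all others vanish. For $1<k<K$,*
$$
\sum_{i\in B_k}(r_i-2)=2C_{k-1}\Big(\frac1{n_k}-\frac1{n_{k-1}}\Big)+2C_k\Big(\frac1{n_k}-\frac1{n_{k+1}}\Big). \tag{4.1}
$$

*Proof.* The conductances are nonnegative by (i), and the network is connected. Every vector that is supported on one class and has sum zero is an eigenvector of $L$ with eigenvalue $1/2$. Hence $R_{ij}=4=\lambda_{ij}^{-1}$ within a class.

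On vectors that are constant on the classes, the network acts as a path with conductances $C_1,\dots,C_{K-1}$. Let $i\in B_k$ and $j\in B_l$ with $k<l$. Splitting $e_i-e_j$ into its class means and the two remainders, we find
$$
R_{ij}=2\Big(1-\frac1{n_k}\Big)+2\Big(1-\frac1{n_l}\Big)+\sum_{h=k}^{l-1}\frac1{C_h}
=4+2\sum_{h=k}^{l-1}\gamma_h+4\sum_{h=k+1}^{l-1}\frac1{n_h}.
$$
On the other hand, $\lambda_{ij}^{-1}=4+2\chi(\delta_k+\dots+\delta_{l-1})$. The two expressions agree for $l=k+1$. For $A\ge\delta_{h-1}$, convexity of $\chi$ and (ii) give
$$
\chi(A+\delta_h)-\chi(A)\ge\chi(\delta_{h-1}+\delta_h)-\gamma_{h-1}\ge\gamma_h+2/n_h .
$$
Induction on $l$ therefore shows that $R_{ij}\le\lambda_{ij}^{-1}$.

The numbers $x_{ij}=c_{ij}/\lambda_{ij}=c_{ij}R_{ij}$ sum to $m-1$ by (2.2). They thus define a design, which is optimal by Theorem 2. Adding up the weights at $B_k$ yields
$$
\sum_{i\in B_k}r_i=2(n_k-1)+C_{k-1}\Big(2\gamma_{k-1}+\frac4{n_k}\Big)+C_k\Big(2\gamma_k+\frac4{n_k}\Big),
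$$
which is (4.1). ∎

**Example 9.** Take three classes of sizes $n,1,n$ with gaps $a$ and $b$, and let $v$ be the middle alternative. Condition (i) holds automatically, and (ii) reads
$$
\cosh(a+b)\ge1+\cosh a+\cosh b. \tag{4.2}
$$
Under this condition the optimal graph consists of two cliques that share $v$, and
$$
r_v^-=\frac{\cosh a+1}{\cosh a+1/n},\qquad r_v^+=\frac{\cosh b+1}{\cosh b+1/n}. \tag{4.3}
$$
Let $\varphi=(1+\sqrt5)/2$ and $\cosh a=\cosh b=\varphi$. Then $\cosh 2a=2\varphi^2-1=1+2\varphi$, so (4.2) holds with equality. We obtain
$$
r_v=\frac{1+\sqrt5}{1+1/(\varphi n)}\longrightarrow1+\sqrt5\qquad(n\to\infty).
$$
Here $v$ wins about $74\%$ of its comparisons with the weaker class and loses about $74\%$ of those with the stronger class.

**Theorem 10.** *The constant $1+\sqrt5$ in Theorem 5 is best possible. More precisely, consider all pairs $(r_v^-,r_v^+)\in[1,\infty)^2$ that occur in locally $D$-optimal designs, for any $m$ and $\beta$. Their closure is the semi-algebraic set*
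$$
\mathcal S=\{(p,q): p\ge1,\ q\ge1,\ pq(4-p-q)\ge2\}.
$$

*Proof.* The first claim is Example 9, and all such pairs lie in $\mathcal S$ by Theorem 5.

The set $\mathcal S$ is convex because $\log p+\log q+\log(4-p-q)$ is concave, and $(3/2,3/2)$ is an interior point. It therefore suffices to approximate interior points. On $\mathcal S$ we have $p<4$ and $p(4-p)^2\ge 4pq(4-p-q)\ge8$, which forces $p\le2$. Likewise $q\le2$.

An interior point $(p,q)$ thus lies in $(1,2)^2$, and we can define $a,b>0$ by $\cosh a=1/(p-1)$ and $\cosh b=1/(q-1)$. After division by $\cosh a\cosh b$, condition (4.2) becomes
$$
\sqrt{pq(2-p)(2-q)}\ \ge\ pq-2 .
$$
This holds because
$$
pq(2-p)(2-q)-(pq-2)^2=2\big(pq(4-p-q)-2\big)\ge0 .
$$
The pairs (4.3) converge to $(p,q)$ as $n\to\infty$. ∎

The curved part of the boundary of $\mathcal S$ runs from $(1,2)$ through $(\varphi,\varphi)$ to $(2,1)$. The inner vertices of a path sit at the remaining corner $(1,1)$.

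## 5. Designs for many alternatives

The mean replication is $2-2/m$. If the parameters stay in a bounded interval, then most alternatives are close to this mean, however the parameters are placed.

**Theorem 11.** *Let $\Delta=\beta_m-\beta_1$. The locally $D$-optimal design satisfies*
$$
\sum_{v=1}^m|r_v-2|\le2+10\,(m\Delta^2)^{1/3}.
$$
*Conversely, for every $\Delta>0$ there are arbitrarily large $m$ and parameters of range $\Delta$ for which the sum exceeds $\frac13(m\Delta^2)^{1/3}$.*

*Proof.* Let $\mu_v=\sum_jx_{vj}\tanh^2\frac{\beta_j-\beta_v}2$. By (2.4), $\mu_v=r_v-4L_{vv}$. Since $\sum_v(2-r_v)=2$, Lemma 4(d) gives
$$
\sum_v|r_v-2|=2+2\sum_v\max(r_v-2,0)\le2+4\sum_v\mu_v. \tag{5.1}
$$
This settles the case $\Delta=0$, so let $\Delta>0$.

Cut $[\beta_1,\beta_m]$ into $k$ intervals of equal length. This partitions $[m]$ into $K\le k$ nonempty groups. Within a group, $R_{ij}\le4\kappa$ with $\kappa=\cosh^2(\Delta/2k)$, by Theorem 2. Let $z_1,\dots,z_{m-K}$ be an orthonormal basis of the space of vectors with sum zero on every group. Then
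$$
\sum_l z_l^TL^+z_l=\sum_{\text{groups }B}\frac1{|B|}\sum_{i<j\text{ in }B}R_{ij}\le2\kappa(m-K).
$$
We have $z_l^TLz_l\ge1/(z_l^TL^+z_l)$ by the Cauchy–Schwarz inequality. Comparing arithmetic and harmonic means, we get
$$
\operatorname{tr}L\ge\sum_lz_l^TLz_l\ge\frac{m-K}{2\kappa}\ge\frac{m-K}2\Big(1-\frac{\Delta^2}{4k^2}\Big).
$$
Therefore
$$
\sum_v\mu_v=2(m-1)-4\operatorname{tr}L\le2(k-1)+\frac{m\Delta^2}{2k^2}.
$$
For $y=(m\Delta^2/2)^{1/3}$ and $k=\lceil y\rceil$ the right side is at most $3y$. As $12y\le10(m\Delta^2)^{1/3}$, the upper bound follows from (5.1).

For the converse, use Lemma 8 with $K$ classes and equal gaps $\delta=\Delta/(K-1)$. Put $\gamma=\chi(\delta)$ and $n=\lceil1/\gamma\rceil$, and let the class sizes alternate between $n$ and $3n$. Condition (i) holds because $C_k\le n/4$. Condition (ii) holds because $\chi(2\delta)-2\gamma=2\gamma+2\gamma^2\ge2/n$. By (4.1), each of the $K-2$ inner classes satisfies
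$$
\Big|\sum_{i\in B_k}(r_i-2)\Big|=\frac4{3n\gamma+4}.
$$
As $K\to\infty$ we have $n\gamma\to1$ and $m\sim2nK\sim4K^3/\Delta^2$. Hence
$$
\sum_v|r_v-2|\ge\big(\tfrac47\,4^{-1/3}-o(1)\big)(m\Delta^2)^{1/3},
$$
and $\frac47\,4^{-1/3}>\frac13$. ∎

## 6. Exact and Bayesian designs

### 6.1. Exact designs

An *exact design* of size $N\ge m-1$ compares each pair an integer number $N_{ij}$ of times, with $\sum_{i<j}N_{ij}=N$. It is locally $D$-optimal if it maximizes the determinant among the exact designs of size $N$. Theorem 2 does not apply to such designs. Nevertheless, the bound survives with an additive error that is independent of $N$, $m$ and $\beta$.

**Theorem 12.** *Let $v$ be an alternative with $\beta_j\ne\beta_v$ for all $j\ne v$. In every locally $D$-optimal exact design of size $N$,*
$$
\sum_{j\ne v}N_{vj}<(1+\sqrt5)\Big(\frac N{m-1}+7\Big).
$$

*Proof.* The graph of the design is connected. We use the conductances $c_{ij}=N_{ij}\lambda_{ij}$ and put $\nu=N/(m-1)$. For a pair $e=(i,j)$ write $b_e=e_i-e_j$ and $h_e=\lambda_eR_e$.

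By Fedorov's exchange formula [Fed72], replacing one observation of an edge $e$ by one of any pair $f$ multiplies the determinant by
$$
(1-h_e)(1+h_f)+\lambda_e\lambda_f\,(b_e^TL^+b_f)^2 .
$$
This factor is at most one, so
$$
h_f-h_e\le\lambda_e\lambda_f\big(R_eR_f-(b_e^TL^+b_f)^2\big)\le h_eh_f. \tag{6.1}
$$
By (2.2) some pair has $h_f\ge1/\nu$. Hence every edge satisfies
$$
1/h_e\le\nu+1. \tag{6.2}
$$

Let $I^-$ and $I^+$ be the sets of weaker and stronger neighbors of $v$, and let $I$ be their union. Abbreviate $h_j=h_{vj}$ and $N_j=N_{vj}$. For distinct $u,j\in I$, apply (6.1) to $e=(u,v)$ and $f=(u,j)$. The middle term contains the Gram determinant of $b_e$ and $b_f$ with respect to $L^+$. It equals the Gram determinant of $e_u-e_v$ and $e_j-e_v$, so it is at most $R_{vu}R_{vj}$. Thus
$$
R_{uj}\le h_u\big(\lambda_{uj}^{-1}+R_{vj}\big).
$$
Inserting this into the definition of $G_{uj}$ and using (2.5), we obtain
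$$
2\lambda_{vj}G_{uj}\ge h_u\big(\psi(t_u,t_j)-1\big)+(1-h_u)h_j. \tag{6.3}
$$

We first deduce that
$$
\sum_{j\in I}N_jh_j<6. \tag{6.4}
$$
By (2.1), $N_uh_u=c_{vu}G_{uu}\le1$ for all $u\in I$. Suppose that $|I^+|\ge2$, and choose $u\in I^+$ with $t_u$ maximal. For the other $j\in I^+$ we have $\psi(t_u,t_j)-1\ge t_j^2>0$, since $v$ is not tied. Now (2.1) and (6.3) give
$$
2(1-h_u)\ge2(1-N_uh_u)>(1-h_u)\sum_{j\in I^+\setminus\{u\}}N_jh_j .
$$
This forces $h_u<1$, and then the last sum is less than two. Hence $\sum_{I^+}N_jh_j<3$, which is also true if $|I^+|\le1$. The same argument applies to $I^-$, and (6.4) follows.

Next, (6.1) with $e=(v,j)$ and $f=(v,u)$ shows that $h_j\ge h_u-h_uh_j$. Together with (6.3) this yields
$$
2\lambda_{vj}G_{uj}\ge h_u\big(\psi(t_u,t_j)-2h_j\big).
$$
The last inequality also holds for $j=u$, where the left side is $2h_u$. Let $u\in J\subseteq I$. Multiplying by $N_j$, summing over $J$, and using (2.1), (6.2) and (6.4), we find
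$$
\sum_{j\in J}N_j\psi(t_u,t_j)\le\frac2{h_u}+2\sum_{j\in J}N_jh_j<2(\nu+7).
$$
The claim is Lemma 4(c) for $a_j=N_j/(\nu+7)$. ∎

The factor $1+\sqrt5$ is again sharp. For fixed $\beta$, the normalized exact optimal designs converge to the unique locally $D$-optimal design as $N\to\infty$, so Example 9 applies. Some assumption on ties is necessary, because for $\beta=0$ and $N=m-1$ all trees are optimal, including the star.

### 6.2. Bayesian designs

Now let $\beta$ be random with a compactly supported prior. A design is *Bayesian $D$-optimal* if it maximizes $\mathbb E\log\det M(\xi,\beta)$. The maximizer is again unique. By the equivalence theorem in [CL89], it is characterized by having a connected graph and satisfying
$$
\mathbb E[\lambda_{ij}R_{ij}]\le1\qquad\text{for all } i\ne j, \tag{6.5}
$$
with equality on the edges.

As in Corollary 6, a saturated optimal design is a tree with $x_{ij}=1$ on its edges. For two neighbors $i,j$ of a vertex $v$ in such a tree, (2.4) gives
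$$
\lambda_{ij}R_{ij}=\lambda_{ij}\big(\lambda_{vi}^{-1}+\lambda_{vj}^{-1}\big)=g(t_i,t_j),\qquad g(s,t)=\frac{2-s^2-t^2}{(1-st)^2}.
$$

**Lemma 13.** *If $-1<t_1\le t_2\le t_3\le t_4<1$, then $\sum_{i<j}g(t_i,t_j)>6$.*

*Proof.* We claim that
$$
g(s,t_1)+g(s,t_4)\ge2+3s^2\qquad\text{for } t_1\le s\le t_4. \tag{6.6}
$$
Since $g(-s,-t)=g(s,t)$, we may assume that $s\ge0$. We have
$$
\frac{\partial g}{\partial t}(s,t)=\frac{2(2s-s^3-t)}{(1-st)^3}.
$$
Thus $g(s,\cdot)$ increases on $[-1,s]$, and its minimum on $[s,1]$ is attained at an endpoint. So the left side of (6.6) is at least one of
$$
g(s,-1)+g(s,1)=2+\frac{4s^2}{1-s^2},\qquad g(s,-1)+g(s,s)=2+3s^2+\frac{1-2s+3s^4}{1-s^2}.
$$
By the inequality of arithmetic and geometric means, $3s^4+\frac13+\frac13+\frac13\ge4s/\sqrt3\ge2s$. This proves (6.6).

With $y=(t_2^2+t_3^2)/2$ we also have
$$
g(t_2,t_3)\ge\frac{2(1-y)}{(1+y)^2}\ge2-6y .
$$
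Add this to (6.6) for $s=t_2$ and $s=t_3$, and use $g(t_1,t_4)>0$. ∎

**Theorem 14.** *The graph of a saturated Bayesian $D$-optimal design has maximum degree at most three. Degree three occurs.*

*Proof.* Suppose that $v$ has four neighbors. By Lemma 13, the sum of $\lambda_{ij}R_{ij}$ over their six pairs exceeds $6$ for every $\beta$. This contradicts (6.5).

For the second claim let $m=4$ and $\pi_4=1$, and let $(\pi_1,\pi_2,\pi_3)$ be a uniformly random permutation of $(1/9,1,9)$. Take equal weights on the claw with center $v=4$. The coordinates $t_j$ of the leaves are a permutation of $(-4/5,0,4/5)$. Each pair of leaves therefore has
$$
\mathbb E[\lambda_{ij}R_{ij}]=\frac13\Big(\frac{34}{25}+\frac{34}{25}+\frac{450}{1681}\Big)<1 .
$$
On the edges $\lambda_{ij}R_{ij}=1$, so (6.5) holds. ∎

Theorem 14 has no counterpart for unsaturated designs.

**Proposition 15.** *For every $m=6n+1$ with $n\ge1$ there is a finitely supported prior whose Bayesian $D$-optimal design uses one alternative in more than $1/13$ of all comparisons.*

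*Proof.* Let $\beta_v=0$ and divide the other alternatives into groups $A_1,\dots,A_n$ of size six. Select one member of each group, uniformly and independently, and give it the parameter $0$. The other five members of $A_k$ receive the parameter $kT$. We fix $n$ and let $T\to\infty$. Tied pairs have intensity $1/4$ and all other pairs have intensity $o(1)$. The error terms below are uniform in the design, since $x_{ij}\le m-1$.

By uniqueness and symmetry, the optimal design gives the same scaled weight $y_k$ to all $15$ pairs in $A_k$. With probability $2/3$, neither member of such a pair $(i,j)$ is selected. In that event $z=e_i-e_j$ has $z^TLz=\frac52y_k+o(1)$, and $\lambda_{ij}R_{ij}\ge1/(z^TLz)$ by (2.3). Thus (6.5) implies $15y_k\ge4-o(1)$. Let $X$ be the total scaled weight of the pairs that join different groups. All scaled weights sum to $6n$, so
$$
r_v+X\le2n+o(1). \tag{6.7}
$$

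An alternative $j\in A_k$ is selected with probability $1/6$. In that event $\lambda_{vj}R_{vj}\ge1/(4L_{jj})$, by (2.3) with $z=e_j$. Jensen's inequality and (6.5) give
$$
\frac16\le\mathbb E[\,4L_{jj}\mid j\text{ selected}\,]=x_{vj}+\frac16\sum_{i\notin A_k\cup\{v\}}x_{ij}+o(1).
$$
Summation over $j$ yields $r_v+X/3\ge n-o(1)$. With (6.7) we conclude that $r_v\ge n/2-o(1)=(m-1)/12-o(1)$. It remains to take $T$ large. ∎

## 7. Discussion

Theorem 5 can be used before anything is known about the parameters. Suppose that each alternative is available for a fraction $(1+\sqrt5)/(m-1)$ of the comparisons. Then the locally $D$-optimal design is feasible, whichever parameter value is later adopted. By Theorem 10, no smaller constant gives this guarantee for all $m$. Proposition 15 shows that the guarantee is lost if the criterion is averaged over a prior.

There is also a consequence for tournaments, in which a player can play only once per round. The edges of a multigraph of maximum degree $d$ can be split into at most $3d/2$ matchings [Sha49]. For distinct strengths, Theorem 12 thus shows that every optimal exact design can be played in $O(N/m)$ rounds, while any design needs at least $2N/m$. The proof of that theorem uses only single exchanges. It therefore covers every nonsingular design that cannot be improved by replacing one comparison.

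By Theorem 2, the number $1-r_v/2$ is the resistance curvature of the optimal network at $v$, in the sense of Devriendt and Lambiotte [DL22]. On general networks this curvature is unbounded below. On optimal Bradley–Terry networks its infimum is $-1/\varphi$.

We have not determined the supremum of the replications for a fixed $m$, and the additive constant in Theorem 12 is not optimized. Formula (4.1) suggests that an excess of replication is always compensated by the alternatives that are close in the ranking. We leave this open in the following form, of which Theorem 5 proves the cases $k=1$ and $k=m-1$.

**Problem 16.** Does every locally $D$-optimal design satisfy $2k-2\le r_1+\dots+r_k\le2k$ for all $k$?
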